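\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}\newcommand{\vg}{\mathbf g}\newcommand{\vh}{\mathbf h}
\newcommand{\vp}{\mathbf p}\newcommand{\vq}{\mathbf q}\newcommand{\vs}{\mathbf s}
\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}\newcommand{\vd}{\mathbf d}
\newcommand{\vpsi}{\boldsymbol\psi}\newcommand{\vgam}{\boldsymbol\gamma}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}\newcommand{\dmu}{\,\mathrm d\mu(t)}
\newcommand{\mcg}{m_{\mathrm{CG}}}
\DeclareMathOperator{\spec}{spec}\DeclareMathOperator{\Span}{span}
\newtheorem{remark}[theorem]{Remark}

\title{The memory cost of Stieltjes matrix functions\\ in finite precision}
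\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Stieltjes function, let $A$ be real symmetric with spectrum in $[1,\kappa]$, let $\eps\le1/\kappa$ be a small target accuracy, and put $L=\ln(1/\eps)$. We determine how much memory is needed to approximate $f(A)\vb$ with nearly as few matrix-vector products as finite-precision conjugate gradients (CG) need for $A\vx=\vb$. For every $S\ge1$, we reproduce the finite-precision Lanczos approximation using $2S+7$ vectors with $O(L)$ bits per entry and $O(L(2^{-S}\sqrt\kappa+\ln\kappa))$ additional products. Scalar work independent of the dimension is treated as exact. Conversely, suppose that the measure of $f$ has a density bounded below on some interval, as for $z^{-1/2}$. In sufficiently large dimension, every algorithm that tolerates rounding errors in the products, and exceeds the CG count by at most $\delta\sqrt\kappa L$ on every input, must keep $\Omega(L\ln(1/\delta))$ bits per vector entry. This holds for randomized algorithms with arbitrary encodings of their memory and for $C\kappa^{-1/2}\ln\kappa\le\delta\le c$. In this range the two bounds agree up to a constant factor.
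\end{abstract}

\section{Introduction}

Polynomial Krylov methods are the standard tool for approximating $f(A)\vb$ when a large symmetric matrix $A\in\R^{N\times N}$ can be accessed only through products with vectors; see the survey~\cite{survey}. After $m$ steps, the Lanczos process has produced a basis $V_m$ and a tridiagonal matrix $T_m$. For $\|\vb\|=1$, the \emph{Lanczos approximation} is
\begin{equation}\label{eq:fm}
\vf_m=V_mf(T_m)\ve_1 .
\end{equation}
We consider \emph{Stieltjes functions}
\begin{equation}\label{eq:stieltjes}
f(z)=\int_0^\infty\frac{\mathrm d\mu(t)}{z+t},
\end{equation}
where $\mu$ is a nonnegative measure, scaled so that $f(1)=1$. For this class, $\vf_m$ is close to the best Krylov approximation in exact arithmetic~\cite{ChenPersson,Schweitzer}.

If $f(z)=1/z$, the conjugate gradient method computes $\vf_m$ with a fixed number of vectors. For other functions, the established ways to avoid storing $V_m$ each have a price. Let $\kappa$ bound the condition number, let $\eps$ be the accuracy, and put $L=\ln(1/\eps)$.
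\begin{itemize}
\item Two-pass Lanczos~\cite{Borici} keeps $O(1)$ vectors but repeats all $m$ products, and $m$ can be of order $\sqrt\kappa L$. Checkpoints allow the second pass to run in parallel~\cite[Section~6.3]{ChenHandbook}.
\item Multi-shift CG~\cite{FrommerMaass}, Lanczos-OR~\cite{CGMM} and Lanczos with compression~\cite{CasulliSimunec} need no second pass. Their storage is proportional to the degree of a rational approximant of $f$, which is of order $L\ln\kappa$ for $z^{-1/2}$.
\item Restarted Lanczos~\cite{FGS} works with any amount of memory, but may converge much more slowly.
\end{itemize}
G\"uttel and Schweitzer~\cite{GS} asked how to compute $f(A)\vb$ efficiently within a memory budget, and they ranked five methods by upper bounds on their errors. Such a ranking leaves open whether a better method exists. A bound for \emph{all} methods has to measure memory in bits, since a vector of exact real numbers can hold any amount of information. We therefore ask:

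\smallskip
\noindent\textbf{How many bits of memory are necessary and sufficient to approximate $f(A)\vb$ with at most $r$ more products than CG needs for $A\vx=\vb$?}
\smallskip

The following theorem answers this up to a constant factor. The CG count and the class of algorithms are defined in Section~\ref{sec:setting}. For lower bounds we assume that
\begin{equation}\label{eq:density}
\mathrm d\mu(t)\ge\mu_0\,\mathrm dt\ \text{ on some interval of positive length, with }\mu_0>0 .
\end{equation}
This holds for $z^{-\alpha}$ with $0<\alpha<1$ and for $\log_2(1+z)/z$. Some such condition is needed to exclude $1/z$.

\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{eq:stieltjes} and \eqref{eq:density}. There are constants $c,C>0$, depending only on $f$, with the following property. Let $\eps\le c$, $2\le\kappa\le1/\eps$ and
\[
C\kappa^{-1/2}\ln\kappa\le\delta\le c ,
\]
and let the precision be $u=\eps^{C_0}$ as in Section~\ref{sec:setting}. For all sufficiently large $N$, the least memory with which an algorithm can have overhead $\delta\sqrt\kappa L$ over finite-precision CG lies between
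\[
c\,NL\ln(1/\delta)\quad\text{and}\quad C\,NL\ln(1/\delta)\quad\text{bits.}
\]
\end{theorem}

Thus, at a working precision of $O(L)$ bits, the best possible overhead decays exponentially in the number of stored vectors. For large $\kappa$, a fixed number of vectors forces a fixed fraction of the worst-case cost of a second pass. On the other hand, $O(\ln\kappa)$ vectors reduce the overhead to $O(L\ln\kappa)$. The upper bound, Theorem~\ref{thm:upper}, holds for every Stieltjes function and every $N$.

The closest lower bounds known to us count products without restricting memory~\cite{Chewi,DEM}. We use their idea of reducing adaptive queries to a random block Krylov space. Our memory model is of the kind used in convex optimization~\cite{MSSV}, and guessing the memory state is a classical device~\cite{BorodinCook}. The determinant inequality in Section~\ref{sec:det} is inspired by Szeg\H{o}-type sum rules~\cite{KillipSimon} and their connection with large deviations~\cite{GNR}.

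Section~\ref{sec:setting} fixes the model. Section~\ref{sec:upper} presents and analyses the new method, and Section~\ref{sec:lower} proves the lower bound. In Section~\ref{sec:comparison} we deduce Theorem~\ref{thm:main} and compare the methods. Section~\ref{sec:conclusions} lists open questions, and Appendix~\ref{sec:appendix} contains the facts we need about rounding errors in the Lanczos process.

\section{Limited-memory computation in finite precision}\label{sec:setting}

Throughout, $A$ is real symmetric and
\[
\spec(A)\subseteq[1,\kappa],\qquad\|\vb\|=1,\qquad2\le\kappa\le1/\eps,\qquad0<u\le\eps^{C_0}.
\]
Here $C_0$ is a sufficiently large absolute constant and $\eps$ is sufficiently small. The letters $c,C$ denote positive constants which may change from line to line. They are absolute and independent of $C_0$ in Sections~\ref{sec:setting} and~\ref{sec:upper} and in the appendix. Elsewhere they may depend on $f$ and $C_0$.

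\subsection{The perturbed Lanczos process}

A \emph{Lanczos run} consists of unit vectors $\vv_1=\vb,\vv_2,\dots$ and numbers $\alpha_j\in\R$, $\beta_j\ge0$, with $\beta_0=0$, such that
\begin{equation}\label{eq:run}
\|A\vv_j-\beta_{j-1}\vv_{j-1}-\alpha_j\vv_j-\beta_j\vv_{j+1}\|\le\kappa u,\qquad\beta_j|\vv_j^T\vv_{j+1}|\le\kappa u .
\end{equation}
It ends if $\beta_j=0$. Global orthogonality is not assumed. Paige~\cite{Paige76} showed that the usual implementation has these properties, after rescaling its vectors to unit length, with $u$ a dimension-dependent multiple of the unit roundoff. In matrix form,
\begin{equation}\label{eq:lanczos}
AV_j=V_jT_j+\beta_j\vv_{j+1}\ve_j^T+F_j,\qquad\|F_j\|\le\sqrt j\,\kappa u .
\end{equation}
From now on $\vf_m$ denotes \eqref{eq:fm} formed from these perturbed quantities. The recursively computed CG residual for $(A+tI)\vx=\vb$ has norm
\[
\rho_j(t)=\beta_j|\ve_j^T(T_j+tI)^{-1}\ve_1|=\frac{\beta_1\cdots\beta_j}{\det(T_j+tI)},\qquad\rho_0=1 .
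\]
We define the \emph{CG count} $\mcg(A,\vb)$ as the smallest $m$ such that every Lanczos run has $\rho_j(0)\le\eps/4$ for some $j\le m$. This count depends on the individual input, so it reflects superlinear convergence. It also accounts for the delay caused by rounding~\cite{Greenbaum}.

\begin{lemma}\label{lem:lanczos}
Put $\I=[\frac12,\kappa+\frac12]$. Every Lanczos run satisfies the following for $j\le1/\eps$.
\begin{enumerate}
\item[(a)] $\spec(T_j)\subseteq\I$, and $\rho_j(t)\le\sqrt{5\kappa}$ for $t\ge-\frac14$.
\item[(b)] $\|f(A)\vb-\vf_j\|\le\rho_j(0)+\eps/4$.
\item[(c)] $\mcg(A,\vb)\le C\sqrt\kappa L$.
\item[(d)] If $p$ is a polynomial of degree $j$ with $p(0)=1$, $|p|\le\eps^{-2}$ on $\I$ and $\|p(A)\vb\|\le\eps^3$, then $\mcg(A,\vb)\le j$.
\end{enumerate}
\end{lemma}

These facts are essentially known. A proof from \eqref{eq:run} is given in Appendix~\ref{sec:appendix}.

\subsection{General algorithms}\label{sec:model}

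An \emph{algorithm with $M$ bits per entry} has a state of at most $MN$ bits. It can read $\vb$ and a random seed at any time and at no cost. As a function of these three objects, it either stops and returns a vector $\vx$, or it selects a vector $\vw$. In the second case it receives $A\vw$ with an error of norm at most $u\|\vw\|$ and uses this answer to update its state. All these maps are arbitrary Borel functions. In particular, the algorithm may use unlimited workspace between two products.

The algorithm has \emph{overhead} $r$ if, for every $A$ and $\vb$ and every admissible choice of errors, the following holds with probability at least $2/3$: it stops after at most $\mcg(A,\vb)+r$ products, and $\|\vx-f(A)\vb\|\le\eps$.

\section{A method with exponentially decreasing overhead}\label{sec:upper}

In this section a product $A\vw$ may have an error of norm $\kappa u\|\vw\|$, and a linear combination $\sum c_i\vw_i$ may have an error of norm $u\sum|c_i|\|\vw_i\|$. Computations involving only $\mu$ and the numbers $\alpha_j,\beta_j$ do not depend on $N$, and we treat them as exact.

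\subsection{Taylor coefficients with respect to the shift}

Define polynomials by $p_1=1$, $q_1=0$ and
\[
\beta_ip_{i+1}=-(\alpha_i+t)p_i-\beta_{i-1}p_{i-1},\qquad
\beta_iq_{i+1}=\delta_{i1}-(\alpha_i+t)q_i-\beta_{i-1}q_{i-1}.
\]
At step $j$, write $\vp=(p_1,\dots,p_j)^T$ and $\vq=(q_1,\dots,q_j)^T$. Both $(T_j+tI)\vp$ and $(T_j+tI)\vq-\ve_1$ are multiples of $\ve_j$. A vector is determined by its first entry and the first $j-1$ equations of a tridiagonal system with nonzero off-diagonal entries. Hence
\begin{equation}\label{eq:pq}
(T_j+tI)^{-1}\ve_1=\vq(t)+G_j(t)\vp(t),\qquad G_j(t)=\ve_1^T(T_j+tI)^{-1}\ve_1,
\end{equation}
where $0<G_j(t)\le2$ for $t\ge0$. Expand
\[
V_j\vp(t)=\sum_{l\ge0}\vy_lt^l,\qquad V_j\vq(t)=\sum_{l\ge0}\vz_lt^l .
\]
The polynomials $p_j,q_j$ are known as soon as $\vv_j$ is. Each of the vectors $\vy_l,\vz_l$ can therefore be accumulated on its own, by adding a multiple of $\vv_j$ in step $j$.

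We divide the shifts into blocks $I_k=[2^k-1,2^{k+1}-1)$ for $0\le k\le\log_2\kappa$, and put $\tau_k=2^{k+2}$. The remaining shifts exceed $\kappa-1$. Suppose that the run is stopped at a step $m\le1/\eps$, which need not be known in advance. Block $k$ will be processed at step $j_k$, the first $j\le m$ with $\rho_j(2^k-1)\le\eps^3$. If there is no such $j$, we put $j_k=m$.

\begin{lemma}\label{lem:taylor}
For $i\le j_k$, the coefficients of $t^l$ in $p_i$ and $q_i$ have modulus at most $\eps^{-C}\tau_k^{-l}$.
\end{lemma}
\begin{proof}
We have $|p_i|=1/\rho_{i-1}$, and the zeros of $p_i$ lie in $(-\infty,-\frac12]$. Thus $\ln|p_i|$ is nondecreasing and concave on $[-\frac14,\infty)$. Lemma~\ref{lem:lanczos}(a) gives $|p_i(-\frac14)|\ge(5\kappa)^{-1/2}$, and the choice of $j_k$ gives $|p_i(2^k-1)|\le\eps^{-3}$. Since $\tau_k+\frac14\le17(2^k-\frac34)$, concavity yields $|p_i(\tau_k)|\le\eps^{-51}(5\kappa)^8$.

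For $i\ge2$, the polynomial $q_i$ is a multiple of $\det(T'+tI)$, where $T'$ is $T_{i-1}$ without its first row and column. Moreover $|q_i|=G_{i-1}|p_i|\le2|p_i|$ on $[0,\infty)$. Each of $p_i,q_i$ has coefficients of one sign, so each of its terms at $t=\tau_k$ is bounded by its value there.
\end{proof}

\subsection{Recovering the coefficients that are not stored}

We will need $K=O(L)$ Taylor coefficients of each kind, but we store only $S$ of each. Put $D=\lceil K/S\rceil$ and accumulate $\vy_n,\vz_n$ only for
\begin{equation}\label{eq:stored}
n=K-1,\ K-1-D,\ K-1-2D,\ \dots,\qquad n\ge0 .
\end{equation}
Every index $0\le l<K$ equals $n-d$ for a stored $n$ and some $0\le d<D$.

Fix a block, and write $j=j_k$, $\tau=\tau_k$, $B=A/\tau$ and $\hat\vy_l=\tau^l\vy_l$, with $\hat\vy_{-1}=0$. By \eqref{eq:lanczos},
\[
(A+tI)V_j\vp(t)=\big(\ve_j^T(T_j+tI)\vp(t)\big)\vv_j+\beta_jp_j(t)\vv_{j+1}+F_j\vp(t).
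\]
Comparing coefficients gives
\begin{equation}\label{eq:chain}
B\hat\vy_l+\hat\vy_{l-1}=\vh_l+\vd_l .
\end{equation}
By Lemma~\ref{lem:taylor}, $\vh_l$ is a known combination of $\vv_j,\vv_{j+1}$ with coefficients at most $\eps^{-C}$, and $\|\vd_l\|\le\eps^{-C}u$. The vectors $\hat\vz_l=\tau^l\vz_l$ satisfy a relation of the same form, in which $\vh_0$ also involves $\vb$.

So one product with $A$ lowers the index by one. Doing this $d$ times could magnify errors by $(\kappa/\tau)^d$. The following filter reduces this factor to $4^KZ^d$, for a parameter $Z\ge1$ of our choice.

\begin{lemma}\label{lem:filter}
For $\kappa'>0$ and $Z\ge1$ there is a polynomial $\varphi$ of degree at most $2K\sqrt{\kappa'/Z}$ such that, for $0\le i\le K$ and $0\le z\le\kappa'$,
\[
|z^i\varphi(z)|\le4^KZ^i,\qquad|1-\varphi(z)|\le4^Kz^i .
\]
\end{lemma}
\begin{proof}
Let $n_0=\lfloor\sqrt{\kappa'/Z}\rfloor$. The Fej\'er kernel
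\[
s(z)=\left(\frac{\sin((n_0+1)\phi)}{(n_0+1)\sin\phi}\right)^2,\qquad z=\kappa'\sin^2\phi,
\]
is a polynomial of degree $n_0$ in $z$. It satisfies $s(0)=1$, $0\le s\le1$ and $zs\le Z$. Markov's inequality gives $|s'|\le n_0^2/\kappa'\le1$, so $1-s\le\min(1,z)$. Now use the usual majority polynomial
\[
\varphi=\sum_{i=K}^{2K-1}\binom{2K-1}{i}s^i(1-s)^{2K-1-i}.
\]
It satisfies $0\le\varphi\le4^Ks^K$ and $0\le1-\varphi\le4^K(1-s)^K$.
\end{proof}

Take $\kappa'=\kappa/\tau$ and $\pi_0(z)=z^d\varphi(z)$, and define $\pi_{i+1}$ by $\pi_i(z)=\pi_i(0)+z\pi_{i+1}(z)$. Since $\varphi=1+O(z^K)$, we have
\[
\pi_i=z^{d-i}\varphi\quad(i\le d),\qquad\pi_i=(\varphi-1)/z^{i-d}\quad(d<i\le K).
\]
These polynomials are bounded by $4^KZ^{D-1}$ on $[0,\kappa']$, and $\pi_i(0)=\delta_{id}$ for $i<K$. By \eqref{eq:chain},
\[
\pi_i(B)\hat\vy_{n-i}=\pi_i(0)\hat\vy_{n-i}+\pi_{i+1}(B)(\vh_{n-i}+\vd_{n-i}-\hat\vy_{n-i-1}).
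\]
Summing over $i=0,\dots,n$ with alternating signs gives
\begin{equation}\label{eq:recover}
(-1)^d\hat\vy_{n-d}=\pi_0(B)\hat\vy_n-\sum_{i=0}^n(-1)^i\pi_{i+1}(B)(\vh_{n-i}+\vd_{n-i}).
\end{equation}
The same formula applies to $\hat\vz_{n-d}$.

\subsection{Error and cost}

\begin{theorem}\label{thm:upper}
Under the assumptions of Section~\ref{sec:setting}, let $f$ be a Stieltjes function with $f(1)=1$, and let $S\ge1$. Alongside any Lanczos run, stopped at any step $m\le1/\eps$, one can compute $\vx$ with $\|\vx-\vf_m\|\le\eps/2$. The computation stores at most $2S+7$ vectors and performs $O(S)$ vector operations per product. Besides the $m$ products of the run, it uses at most
\begin{equation}\label{eq:cost}
CL\big(u^{cS/L}\sqrt\kappa+\ln\kappa\big)\le CL\big(2^{-S}\sqrt\kappa+\ln\kappa\big)
\end{equation}
products with $A$.
\end{theorem}
\begin{proof}
We have $\vf_m=\int V_m(T_m+tI)^{-1}\ve_1\dmu$, and we add the contributions of the blocks to $\vx$ one at a time.

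\emph{Large shifts.} For $t>\kappa-1$, the series $(z+t)^{-1}=\sum_i(\kappa-z)^i/(\kappa+t)^{i+1}$ has ratio at most $2/3$ in modulus on $[0,\kappa+\frac12]$. The contribution of these shifts to $f$ is thus within $\eps^3$ of a bounded polynomial $p$ of degree $O(L)$ on that interval. If $m>\deg p$, Lemma~\ref{lem:cheb} shows that $p(A)\vb$ is within $\eps^2$ of their contribution to $\vf_m$. If $m\le\deg p$, we first replace $p$ by its remainder modulo the characteristic polynomial of $T_m$. This leaves $p(T_m)$ unchanged. The remainder is bounded by $e^{C\deg p}\le\eps^{-C}$, as one sees from Newton's interpolation formula in the variable $z/\kappa$. So Lemma~\ref{lem:cheb} applies again. In both cases we add $p(A)\vb$ to $\vx$ at the end of the run.

\emph{Early processing of a block.} If $j=j_k<m$ and $t\in I_k$, pad $(T_j+tI)^{-1}\ve_1$ with zeros. Its residual in the system with matrix $T_m+tI$ has norm $\rho_j(t)\le\eps^3$. Therefore
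\[
\|V_m(T_m+tI)^{-1}\ve_1-V_j(T_j+tI)^{-1}\ve_1\|\le2\sqrt m\,\eps^3/(1+t).
\]
Using step $j_k$ instead of step $m$ for all blocks thus causes a total error of at most $\eps^2$.

\emph{Truncation.} By \eqref{eq:pq}, the contribution of $I_k$ at step $j=j_k$ is
\[
\sum_{l\ge0}\left(\hat\vz_l\int_{I_k}(t/\tau_k)^l\dmu+\hat\vy_l\int_{I_k}G_j(t)(t/\tau_k)^l\dmu\right).
\]
Here $t/\tau_k\le\frac12$ and $\mu(I_k)\le2\kappa$, while $\|\hat\vy_l\|,\|\hat\vz_l\|\le\eps^{-C}$. We can thus fix $K=\lceil CL\rceil$ so that the terms with $l\ge K$, summed over all blocks, have norm at most $\eps^2$.

\emph{Recovery.} Put $Z=u^{-S/(2K)}$. Since $D-1<K/S$, we have $Z^{D-1}\le u^{-1/2}$. Substitute \eqref{eq:recover} for the terms with $l<K$ and omit the vectors $\vd_l$. The result has the form
\begin{equation}\label{eq:sum}
\sum_\vw\pi_\vw(A)\vw ,
\end{equation}
where $\vw$ ranges over the stored $\hat\vy_n,\hat\vz_n$ and $\vv_j,\vv_{j+1},\vb$. As $4^K\le\eps^{-C}$, the polynomials $\pi_\vw$ are bounded by $\eps^{-C}u^{-1/2}$ on $[0,\kappa]$. Their degrees are at most
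\[
r_k=2K\sqrt{\kappa/(\tau_kZ)}+K/S .
\]
By Lemma~\ref{lem:taylor}, the rounding errors accumulated in $\hat\vy_n,\hat\vz_n$ are at most $\eps^{-C}u$. These errors and the omitted $\vd_l$ change \eqref{eq:sum} by at most $\eps^{-C}u^{1/2}$. The accumulators are only read at this stage, so errors do not pass from one block to the next.

\emph{Evaluation.} Let $\hat A=2A/\kappa-I$, and let $\mathcal T_i$ be the Chebyshev polynomials. Write \eqref{eq:sum} as $\sum_{i\le r_k}\mathcal T_i(\hat A)\vc_i$, where each $\vc_i$ is a linear combination of the stored vectors. Clenshaw's recurrence
\[
\vw_i=\vc_i+2\hat A\vw_{i+1}-\vw_{i+2}
\]
returns this sum as $\vc_0+\hat A\vw_1-\vw_2$. It uses at most $r_k$ products, however many vectors occur in \eqref{eq:sum}. An error in step $i$ acts as a perturbation of $\vc_i$, and it reaches the result through $\mathcal T_i(\hat A)$, which has norm at most one. The vectors $\vw_i$ are at most $(r_k+1)^2$ times the largest perturbed $\vc_i$. Hence the evaluation error is at most $\eps^{-C}u^{1/2}$. We evaluate $p(A)\vb$ in the same way.

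For large $C_0$, all errors together are at most $\eps/2$. The number of additional products is
\[
CL+\sum_kr_k\le CL+4K\sqrt\kappa\,u^{S/(4K)}+K(1+\log_2\kappa)/S,
\]
which gives \eqref{eq:cost}. We store $2S$ accumulators, $\vb$, $\vx$, two Lanczos vectors and three work vectors.
\end{proof}

\begin{remark}\rm
The first bound in \eqref{eq:cost} depends on $S$ and $u$ only through $S\ln(1/u)$. Vectors and digits can therefore be exchanged. For example, nine vectors with $O(L\ln\kappa)$ bits per entry give overhead $O(L\ln\kappa)$, provided that the products are computed to this precision.
\end{remark}

\section{A lower bound for all limited-memory methods}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under the assumptions of Section~\ref{sec:setting}, let $f$ satisfy \eqref{eq:stieltjes} and \eqref{eq:density}, and let $\eps\le\eps_0(f)$. Let $r\ge0$ be an integer and $N\ge N_0(f,\kappa,\eps,u,r)$. Every algorithm with $M$ bits per entry and overhead $r$ satisfies
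\[
M\ge cL\ln\frac{\sqrt\kappa L}{r+L}-CL .
\]
\end{theorem}

We construct $k\asymp L$ inputs that look the same for $m-1$ steps and on which CG has converged by step $m$. A single memory state must then lead, within $r+1$ steps, to many substantially different answers. We show that a procedure without this state has an exponentially small chance of finding these answers. The exponent bounds the size of the state.

\subsection{A family of hard inputs}

The theorem is trivial for bounded $\kappa$, so assume $\kappa\ge20$. For a small constant $c_1=c_1(f)\le\frac14$, put
\[
k=\lfloor c_1L\rfloor,\qquad k'=\lfloor k/5\rfloor,\qquad a=(\kappa-4)/4,\qquad m=\lceil k\sqrt a\,\rceil .
\]
Let $J=2I+a\Delta$, where $\Delta$ is the graph Laplacian of a path with $m$ vertices. Define
\[
\theta_l=\frac{\sqrt a}{1+l/k},\qquad J_l=J+\theta_l\ve_m\ve_m^T,\qquad\vx_l=f(J_l)\ve_1,\qquad l=1,\dots,k .
\]
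By Gershgorin's theorem, $J$ and all $J_l$ have spectra in $[2,\kappa-2]$. For $j=1,\dots,k$, the matrix $J$ has the eigenvalue $\lambda_j=2+4a\sin^2(\pi j/2m)$. Its unit eigenvector $\vpsi_j$ has entries $\sqrt{2/m}\cos(\pi j(i-\frac12)/m)$. Since $2k\le m\le2k\sqrt a$,
\begin{equation}\label{eq:eig}
\lambda_j\le2+\pi^2,\qquad|\lambda_j-\lambda_i|\ge(j-i)^2/k^2,\qquad|\vpsi_j^T\ve_m|\ge m^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:rank}
If $c_1$ is small enough, every submatrix of $(\vpsi_j^T\vx_l)_{j,l=1}^k$ consisting of at least $k/2$ columns has at least $k'$ singular values of size $\eps^{1/3}$ or more.
\end{lemma}
\begin{proof}
Define $\omega=\omega(t)>0$ by $2+t=4a\sinh^2(\omega/2)$, and put $\chi(t)=(\frac1{4a}+\frac1{2+t})^{1/2}$. For $i\le j$, the $(i,j)$ entry of $(J+tI)^{-1}$ is
\[
\frac{\cosh(\omega(i-\frac12))\cosh(\omega(m-j+\frac12))}{a\sinh\omega\,\sinh m\omega}.
\]
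Consequently
\begin{align*}
w(t)&:=\sqrt a\,\ve_m^T(J+tI)^{-1}\ve_1=\chi(t)/\sinh m\omega,\\
g(t)&:=\sqrt a\,\ve_m^T(J+tI)^{-1}\ve_m=\chi(t)\coth m\omega-1/(2\sqrt a).
\end{align*}
We have $k\le m\omega\le2k\sqrt{2+t}$. Thus $0<w\le1$ and $0<g\le2$, and $g$ is decreasing. On the interval in \eqref{eq:density}, which we may take bounded, $w\ge e^{-Ck}$ and $-g'\ge-\chi'\ge c$.

The Sherman--Morrison formula gives
\begin{equation}\label{eq:X}
\vpsi_j^T\vx_l=\vpsi_j^Tf(J)\ve_1-(\vpsi_j^T\ve_m)X_{jl},\qquad
X_{jl}=\int_0^\infty\frac{w(t)\dmu}{(\lambda_j+t)(1+l/k+g(t))}.
\end{equation}
By the integral form of the Cauchy--Binet formula,
\[
\det X=\int_{t_1<\dots<t_k}\det\Big[\frac1{\lambda_j+t_i}\Big]\det\Big[\frac1{1+l/k+g(t_i)}\Big]\prod_{i=1}^kw(t_i)\,\mathrm d\mu(t_i).
\]
Both factors are Cauchy determinants, and each has constant sign on the domain of integration. Divide the interval in \eqref{eq:density} into $2k$ equal parts and restrict $t_i$ to part $2i$. Then $|t_i-t_j|$ and $|g(t_i)-g(t_j)|$ are at least $c|i-j|/k$. Cauchy's formula, \eqref{eq:eig}, and the estimate
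\[
\prod_{1\le i<j\le k}\frac{j-i}k=\prod_{j=0}^{k-1}\frac{j!}{k^j}\ge e^{-k^2}
\]
now give $|\det X|\ge e^{-Ck^2}$. Since $0<X_{jl}\le1$, we have $\|X\|\le k$. Hence at least $3k/4$ singular values of $X$ are $e^{-Ck}$ or more.

The row scaling in \eqref{eq:X} costs a factor $m^{-1/2}$. Deleting at most $k/2$ columns and adding the rank-one term leaves at least $k/4-1\ge k'$ singular values of size $e^{-Ck}m^{-1/2}$ or more. As $m\le L\eps^{-1/2}$, this size exceeds $\eps^{1/3}$ for small $c_1$.
\end{proof}

We also need CG to converge by step $m$ on all nearby inputs. Put $\eta=\eps^{C_0}$. Vectors in $\R^m$ are padded with zeros when we regard them as elements of $\R^N$.

\begin{lemma}\label{lem:stop}
Let $D$ be symmetric with spectrum in $[2,\kappa-2]$. Let $\tilde\vb,\tilde\vc$ be unit vectors within $\eta$ of $\ve_1,\ve_m$, respectively, and put $\tilde A_l=(J\oplus D)+\theta_l\tilde\vc\tilde\vc^T$. Then
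\[
\spec(\tilde A_l)\subseteq[1,\kappa],\qquad\|f(\tilde A_l)\tilde\vb-\vx_l\|\le\eps,\qquad\mcg(\tilde A_l,\tilde\vb)\le m .
\]
\end{lemma}
\begin{proof}
We have $\|\tilde A_l-J_l\oplus D\|\le2\kappa\eta$. This gives the first claim, and the second follows from the resolvent identity and \eqref{eq:stieltjes}.

For the third, let $p(z)=\det(J_l-zI)/\det J_l$. With $\mathcal U_i$ denoting the Chebyshev polynomials of the second kind, evaluated at $1+(2-z)/(2a)$,
\[
a^{-m}\det(J_l-zI)=\mathcal U_m-(2-\theta_l/a)\,\mathcal U_{m-1}+(1-\theta_l/a)\,\mathcal U_{m-2}.
\]
For $z\in\I$ the argument has modulus at most $1+2/a$, so $|\mathcal U_i|\le(i+1)e^{2i/\sqrt a}$. The nonzero eigenvalues of $\Delta$ have product $m$, so $\det J_l\ge\det J\ge2ma^{m-1}$. It follows that $|p|\le\kappa e^{4k}\le\eps^{-2}$ on $\I$. Since $p(J_l)=0$, Lemma~\ref{lem:cheb}, with $W$ the embedding of $\R^m$ into $\R^N$, gives $\|p(\tilde A_l)\tilde\vb\|\le Cm^3\eps^{-2}\eta\le\eps^3$. Now apply Lemma~\ref{lem:lanczos}(d).
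\end{proof}

We choose $D$ according to the number $d=r+1$ of remaining steps. Put
\begin{equation}\label{eq:rho}
h=\frac L{100(d+L)},\qquad\varrho=\frac{\pi^2}{4ah^2},\qquad\text{so that}\quad\ln\frac1\varrho\ge2\ln\frac{\sqrt\kappa L}{r+L}-C .
\end{equation}
We may assume $\varrho<\frac12$, since otherwise the theorem is trivial. For $|y|\le1$ define
\[
\sigma=h\,\frac{1-y}{1+y},\qquad x(y)=2+4a\,\frac{h^2-\sigma^2}{1-\sigma^2},\qquad\zeta(y)=\frac{1-\sigma}{1+\sigma}.
\]
On the unit circle, $x(y)\in[2+4ah^2,\kappa-2]$ and $|\zeta|=1$. The only pole of $x$ in the closed disk is simple, and $\zeta$ vanishes there. Thus $\zeta(y)^dP(x(y))$ is analytic on the closed disk for every polynomial $P$ of degree at most $d$.

Write $\lambda_j=2+4a\xi_j$, so that $\xi_j\le\varrho h^2$ by \eqref{eq:eig}. Let $\sigma_j>0$ be given by $\sigma_j^2=(h^2-\xi_j)/(1-\xi_j)\in[h^2-\xi_j,h^2]$, and put $y_j=(h-\sigma_j)/(h+\sigma_j)$. Then
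\begin{equation}\label{eq:yj}
x(y_j)=\lambda_j,\qquad0\le y_j\le\varrho,\qquad\zeta(y_j)^d\ge e^{-3hd}\ge\eps^{0.03}.
\end{equation}
From now on, $D$ is diagonal and its entries $x_{m+1},\dots,x_N$ are the values of $x(y)$ at the $(N-m)$th roots of unity. We put $\tilde A=J\oplus D$. As $N\to\infty$, the empirical distribution of the $x_i$ tends to the image $\nu$ under $x$ of the uniform measure on the circle.

\subsection{A determinant inequality}\label{sec:det}

The next lemma says that a matrix function must be large on the unit circle if it produces many independent values close to the origin. The bound does not depend on the number $n$ of rows. This matters because $n$ will be the total number of queries.

\begin{lemma}\label{lem:det}
Let $Q$ be an $n\times k'$ matrix function, analytic on the closed unit disk. Let $|y_j|\le\varrho<1$ and $\vs_j\in\C^n$ for $j=1,\dots,k$, with $\sum_j\|\vs_j\|^2\le1$. If the matrix with rows $\vs_j^*Q(y_j)$ has $k'$ singular values of size at least $\Lambda$, then
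\[
\frac1{2\pi}\int_{|y|=1}\ln\det(I+Q^*Q)\,|\mathrm dy|\ge k'\ln\frac{1+\Lambda^2}{1+\varrho^2\Lambda^2}-1 .
\]
\end{lemma}
\begin{proof}
We use the matrix spectral factorization theorem~\cite{WienerMasani}. It states that a positive definite matrix function on the circle which is bounded and has a bounded inverse can be written as $OO^*$, where $O$ and $O^{-1}$ are bounded and analytic in the disk. Moreover, $\ln|\det O(0)|^2$ is the mean of $\ln\det(OO^*)$ over the circle.

Apply this to $I+QQ^*$. The left-hand side of the claim is then $\ln|\det O(0)|^2$. The identity $O^{-1}(I+QQ^*)O^{-*}=I$ shows that $\|O^{-1}\|\le1$ and $\|O^{-1}Q\|\le1$ on the circle.

On the Hardy space $H^2$ of $\C^n$-valued functions, define the finite-rank operator
\[
\Sigma\vh=\big(\vs_j^*O(y_j)\vh(y_j)\big)_{j=1}^k .
\]
Its composition with the contraction $\vw\mapsto O^{-1}Q\vw$ is the matrix in the hypothesis. So at least $k'$ of the singular values $\varsigma_i$ of $\Sigma$ are $\Lambda$ or more.

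Let $Y$ be multiplication by $y$, an isometry of $H^2$ onto $yH^2$. Since $\Sigma Y=\operatorname{diag}(y_j)\Sigma$, the singular values of $\Sigma Y$ are at most $\varrho\varsigma_i$. Taking a Schur complement with respect to $H^2=\C^n\oplus yH^2$ gives
\[
\det(I+\Sigma^*\Sigma)=\det(I+Y^*\Sigma^*\Sigma Y)\det\Gamma,
\]
where $\vc^*\Gamma\vc$ is the minimum of $\|\vh\|^2+\|\Sigma\vh\|^2$ subject to $\vh(0)=\vc$. The choice $\vh=O^{-1}O(0)\vc$ shows that
\[
\Gamma\preceq O(0)^*\Big(I+\sum_j\vs_j\vs_j^*\Big)O(0).
\]
Hence
\[
\prod_i\frac{1+\varsigma_i^2}{1+\varrho^2\varsigma_i^2}\le\det\Gamma\le e\,|\det O(0)|^2 .
\]
Each factor on the left is at least one and increases with $\varsigma_i$, which proves the claim.
\end{proof}

\subsection{Random Krylov spaces}

The first lemma is a version of the reduction in~\cite{Chewi}, arranged by rounds.

\begin{lemma}\label{lem:haar}
Let $U$ be a Haar distributed orthogonal matrix and $A=U\tilde AU^T$. Suppose that a deterministic procedure selects a fixed number of vectors in each of the rounds $0,1,\dots,d$, using only the products of $A$ with vectors from earlier rounds. Let $n<N/2$ be the total number of vectors. On an extended probability space there are independent standard Gaussian vectors $\vg_1,\dots,\vg_n$ such that every $\vw$ selected in round $t$ satisfies
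\[
U^T\vw\in\Span\{\tilde A^j\vg_i:j\le t,\ i\le n\}.
\]
If the procedure is also given $U\tilde\vb$ for a fixed $\tilde\vb$, the same holds with $\tilde\vb$ added to the $\vg_i$.
\end{lemma}
\begin{proof}
We reveal $U^T$ on a growing subspace $\mathcal W$, which initially is $\{0\}$ or $\Span\{U\tilde\vb\}$. By invariance of Haar measure, conditionally on everything revealed, $U^T$ restricts to a uniformly distributed isometry from $\mathcal W^\perp$ onto $(U^T\mathcal W)^\perp$.

Add the vectors of the current round to $\mathcal W$ one by one. If a vector has a nonzero component orthogonal to $\mathcal W$, its image has a uniformly distributed direction in $(U^T\mathcal W)^\perp$. Multiply this direction by an independent chi-distributed length and add an independent standard Gaussian vector in $U^T\mathcal W$. The result $\vg_i$ is standard Gaussian conditionally on the past, and $U^T\mathcal W$ is enlarged by $\vg_i$. If the component is zero, draw $\vg_i$ independently.

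At the end of the round, reveal $U$ on the vectors $\tilde AU^T\vw$. This supplies the products $A\vw$ and raises the degree in $\tilde A$ by at most one.
\end{proof}

For a real $n\times k'$ matrix polynomial $P$, put $\Phi(P)=\int\ln\det(I+P^TP)\,\mathrm d\nu$.

\begin{lemma}\label{lem:ldp}
Fix $n$, $k'$, $d$ and $\Phi_0>0$, and let $\vgam_{m+1},\dots,\vgam_N\in\R^n$ be independent standard Gaussian vectors. For large $N$, the probability that some $P$ of degree at most $d$ satisfies
\begin{equation}\label{eq:event}
\Phi(P)\ge\Phi_0\quad\text{and}\quad\sum_{i>m}\|P(x_i)^T\vgam_i\|^2\le N
\end{equation}
is at most $\exp(-N(\Phi_0/2-3))$.
\end{lemma}
\begin{proof}
Let $\|P\|$ be the maximum of $\|P(x)\|$ on the support of $\nu$. For $P\ne0$, the value $\Phi(sP)$ increases to infinity with $s$. By continuity and compactness of the unit sphere, there is $s_0$ such that $\Phi(P)\ge\Phi_0$ whenever $\|P\|=s_0$. Any larger solution of \eqref{eq:event} can be scaled down to this norm. It therefore suffices to consider the compact set $\mathcal P=\{P:\|P\|\le s_0,\ \Phi(P)\ge\Phi_0\}$.

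Choose $H$ so large that $\sum_i\|\vgam_i\|^2>HN$ has probability at most $e^{-N\Phi_0}$, and choose a finite $H^{-1/2}$-net in $\mathcal P$. The net does not depend on $N$. Outside the exceptional event, \eqref{eq:event} implies $\sum_i\|P(x_i)^T\vgam_i\|^2\le4N$ for some $P$ in the net. For a fixed such $P$, Markov's inequality bounds the probability by
\[
e^{2N}\prod_{i>m}\mathbb E\,e^{-\|P(x_i)^T\vgam_i\|^2/2}
=e^{2N}\prod_{i>m}\det\big(I+P(x_i)^TP(x_i)\big)^{-1/2}.
\]
This equals $\exp(N(2-\Phi(P)/2+o(1)))$, and a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $M\le L^2$, because the logarithm in the theorem is at most $L/2$. Let $U$ be Haar distributed. Independently of $U$ and of each other, let $\tilde\vb,\tilde\vc$ be uniformly distributed on the parts of the unit sphere within $\eta$ of $\ve_1,\ve_m$. Put
\[
A=U\tilde AU^T,\qquad\vb=U\tilde\vb,\qquad\vc=U\tilde\vc,\qquad A_l=A+\theta_l\vc\vc^T .
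\]
Run the algorithm on all $k$ inputs $(A_l,\vb)$ with the same seed. During the first $m-1$ steps, answer a query $\vw$ by $A\vw$ whenever
\begin{equation}\label{eq:hidden}
\sqrt a\,|\vc^T\vw|\le u\|\vw\| .
\end{equation}
In all other cases answer by $A_l\vw$. These answers are admissible.

\emph{Step 1: the runs reach a common state.} Consider the first $m-1$ queries when every answer is $A\vw$. We may write $\tilde\vb$ as a combination of $\ve_1$ and a standard Gaussian vector $\vg_0$. Apply Lemma~\ref{lem:haar} conditionally on $\tilde\vb$, $\vg_0$ and the seed. As $J$ is tridiagonal, each of these queries satisfies
\[
U^T\vw\in\Span\{\ve_1,\dots,\ve_{m-1}\}+\Span\{N^{-1/2}\tilde A^j\vg_i:0\le i,j<m\}.
\]
As $N\to\infty$, the first $m$ entries of the vectors $N^{-1/2}\tilde A^j\vg_i$ tend to zero in probability. The Gram matrix of their remaining parts tends to $(\delta_{ii'}\int x^{j+j'}\mathrm d\nu)$, which is positive definite. So a unit vector in the displayed space has bounded coefficients with respect to these vectors, and its $\ve_m$ component tends to zero.

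The component of $\tilde\vc$ orthogonal to $\ve_m$ has a uniformly distributed direction, independent of $U$ and the queries. Hence \eqref{eq:hidden} holds for all $m-1$ queries with probability tending to one, uniformly over algorithms. On this event all $k$ runs are in the same state after $m-1$ steps. Here an algorithm that has stopped is regarded as keeping its state.

\emph{Step 2: guessing the state.} By Lemma~\ref{lem:stop}, each run returns an $\eps$-accurate answer within $m+r$ products with probability at least $2/3$. By Markov's inequality, at least $k/2$ runs do so with probability at least $1/3$. For large $N$ there is therefore a fixed state $s$ for which the following event has probability at least $2^{-MN}/4$: started in $s$ and given exact products with $A_l$, the algorithm returns an $\eps$-accurate answer within $d$ products for at least $k/2$ indices $l$.

Now let $U,\vb,\vc$ instead be independent, with $\vb,\vc$ uniform on the sphere. The original distribution is obtained by conditioning on $\|U^T\vb-\ve_1\|\le\eta$ and $\|U^T\vc-\ve_m\|\le\eta$. The sphere is covered by $(3/\eta)^N$ caps of radius $\eta$, so this condition has probability at least $(\eta/3)^{2N}$. By averaging, we can fix $\vb$, $\vc$ and the seed so that the condition and the event above both hold with probability at least
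\begin{equation}\label{eq:prob}
\tfrac14\,2^{-MN}(\eta/3)^{2N}
\end{equation}
over Haar distributed $U$.

Since $\vc$ is now fixed, $A_l\vw$ can be formed from $A\vw$. Running the $k$ continuations in parallel gives a procedure as in Lemma~\ref{lem:haar}, with queries in rounds $0,\dots,d-1$ and outputs in round $d$. Missing queries and outputs are set to zero. Let $n=k(d+1)$ and $G=[\vg_1,\dots,\vg_n]$. By Lemmas~\ref{lem:stop} and~\ref{lem:haar}, the following holds with probability at least \eqref{eq:prob}: for at least $k/2$ indices $l$ there are polynomials $p_{il}$ of degree at most $d$ with
\begin{equation}\label{eq:approx}
\Big\|\sum_{i=1}^np_{il}(\tilde A)\vg_i-\vx_l\Big\|\le2\eps .
\end{equation}

\emph{Step 3: this is unlikely.} Suppose that \eqref{eq:approx} holds. Let $W$ contain the $k'$ leading right singular vectors of $(\vpsi_j^T\vx_l)$, where $l$ runs over the successful indices, and put
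\[
P=\frac{\sqrt N}{2\eps\sqrt k}\,(p_{il})\,W .
\]
Let $\vgam_i^T$ be the rows of $G$. The vectors $\vx_l$ vanish beyond position $m$, so \eqref{eq:approx} gives $\sum_{i>m}\|P(x_i)^T\vgam_i\|^2\le N$. By Lemma~\ref{lem:rank} and \eqref{eq:approx}, the matrix with rows $\vpsi_j^TGP(\lambda_j)$ has $k'$ singular values of size at least
\[
\sqrt N\Big(\frac{\eps^{1/3}}{2\eps\sqrt k}-1\Big)\ge\sqrt N\,\eps^{-1/2}.
\]
The sum $\sum_{j\le k}\|G^T\vpsi_j\|^2$ is chi-square with a fixed number of degrees of freedom. For large $N$ it exceeds $NL^3$ with probability at most $e^{-NL^3/3}$, which is less than half of \eqref{eq:prob}. Outside this event, apply Lemma~\ref{lem:det} with
\[
Q(y)=\zeta(y)^dP(x(y)),\qquad\vs_j=G^T\vpsi_j/\sqrt{NL^3}.
\]
By \eqref{eq:yj} we may take $\Lambda=\eps^{-1/3}$. Since $1/\varrho\le\kappa\le1/\eps$,
\[
\frac{1+\Lambda^2}{1+\varrho^2\Lambda^2}\ge\tfrac12\min(\Lambda^2,\varrho^{-2})\ge\tfrac12\varrho^{-2/3}.
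\]
Thus $\Phi(P)\ge\Phi_0:=k'\ln(\varrho^{-2/3}/2)-1$. If $\Phi_0\le0$, the theorem is trivial. Otherwise Lemma~\ref{lem:ldp} gives
\[
\tfrac18\,2^{-MN}(\eta/3)^{2N}\le\exp(-N(\Phi_0/2-3)).
\]
As $k'\ge cL$ and $\ln(1/\eta)=C_0L$, this means $M\ge cL\ln(1/\varrho)-CL$. The theorem follows from \eqref{eq:rho}.\qquad$\square$

\section{Comparison of the methods}\label{sec:comparison}

\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bound, take $r=\lfloor\delta\sqrt\kappa L\rfloor$ in Theorem~\ref{thm:lower}. Since $\delta\sqrt\kappa\ge1$, we obtain $M\ge cL\ln(1/(2\delta))-CL$. For small $\delta$ this is at least a constant multiple of $L\ln(1/\delta)$.

For the upper bound, stop the Lanczos run at the first $m$ with $\rho_m(0)\le\eps/4$. Apply Theorem~\ref{thm:upper} with $S=\lceil\log_2(2C/\delta)\rceil$, where $C$ is the constant in \eqref{eq:cost}. By Lemma~\ref{lem:lanczos}(b), the error is at most $\eps$. The number of products is at most $\mcg(A,\vb)+\delta\sqrt\kappa L$.

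It remains to count bits. A ball or sphere of radius $R$ in $\R^N$ has a $u'R$-net with at most $(3/u')^N$ points, and we take $u'=u^2$. Given the answer to the query $\vv_j$, subtract $\beta_{j-1}\vv_{j-1}$ and orthogonalize against $\vv_j$. Round $\alpha_j,\beta_j$ to multiples of $u'$, and choose $\vv_{j+1}$ from a net of the unit sphere. By induction $\beta_j\le3j\kappa$, so \eqref{eq:run} holds.

For all other vectors, the proof of Theorem~\ref{thm:upper} uses only that the rounding error is at most $u$ times an upper bound on the norm. These bounds can be computed from the $\alpha_j,\beta_j$. Each vector therefore takes $O(NL)$ bits. The coefficients and counters take a number of bits independent of $N$. For large $N$ the total is $O(NLS)$.\qquad$\square$

\subsection{Storage and overhead}

Table~\ref{tab:comparison} places the result among the methods that retain the convergence of unrestarted Lanczos. With $S\asymp\ln\kappa$, the new method needs fewer vectors, and fewer vector operations per step, than multi-shift CG by a factor of order $L$. It pays $O(L\ln\kappa)$ products for this. By Theorem~\ref{thm:lower}, when $\kappa$ is large, no algorithm achieves this overhead with fewer than $cL\ln\kappa$ bits per entry.

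\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & stored vectors & additional products\\\hline
two-pass Lanczos & $O(1)$ & $m=O(\sqrt\kappa L)$\\\hline
multi-shift CG, compression & $O(L\ln\kappa)$ & none\\\hline
Theorem~\ref{thm:upper} & $2S+7$ & $O(L(2^{-S}\sqrt\kappa+\ln\kappa))$\\\hline
any method, worst case & $S$ & at least $e^{-CS}\sqrt\kappa L-L$
\end{tabular}
\caption{Storage and overhead for $f(z)=z^{-1/2}$ and $\kappa\le1/\eps$. The first two rows give the usual exact-arithmetic counts. The last two refer to $O(L)$ bits per entry, and the last requires large $N$.}\label{tab:comparison}
\end{table}

The overhead in Theorem~\ref{thm:upper} is additive and does not shrink on easy inputs. If CG converges in fewer steps than the bound \eqref{eq:cost}, a second pass remains the cheaper choice.

\section{Conclusions}\label{sec:conclusions}

For Stieltjes functions satisfying \eqref{eq:density} and in the range of Theorem~\ref{thm:main}, reducing the overhead over CG to $\delta\sqrt\kappa L$ costs $\Theta(L\ln(1/\delta))$ bits per entry. In particular, no method for $A^{-1/2}\vb$ has both the storage and the product count of CG at a precision of $O(L)$ bits, even with randomization or nonlinear compression.

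Our results concern orders of magnitude. The constant $C_0$ obtained from the proof is large, and we make no claim about the performance of the method in double precision. The proof of the lower bound gives no explicit value of $N_0$. A practical version of the method, an explicit dimension threshold, and the exact memory cost of overheads below $L\ln\kappa$ are not addressed here.

\appendix
\section{Rounding errors in the Lanczos process}\label{sec:appendix}

The following lemma is the Chebyshev argument of Druskin and Knizhnerman~\cite{DK}.

\begin{lemma}\label{lem:cheb}
Let $X,Y$ be symmetric with spectra in $\I$, with $Y$ tridiagonal of order $j$, and let $XW-WY=E+\vw\ve_j^T$. Let $p$ have degree $n$, where $n<j$ or $\vw=0$. Then
\[
\|p(X)W\ve_1-Wp(Y)\ve_1\|\le Cn^3\kappa^{-1}\|E\|\max_\I|p| .
\]
\end{lemma}
\begin{proof}
Map $\I$ to $[-1,1]$, which multiplies $E$ by $2/\kappa$. Put $\vd_i=\mathcal T_i(X)W\ve_1-W\mathcal T_i(Y)\ve_1$. Since $\ve_j^T\mathcal T_i(Y)\ve_1=0$ for $i\le j-2$, we have $\vd_0=0$, $\vd_1=E\ve_1$ and
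\[
\vd_{i+1}=2X\vd_i-\vd_{i-1}+2E\mathcal T_i(Y)\ve_1,\qquad1\le i<n .
\]
The bound $\|\mathcal U_i(X)\|\le i+1$ gives $\|\vd_i\|\le2i^2\|E\|$. The Chebyshev coefficients of $p$ are at most $2\max_\I|p|$.
\end{proof}

\emph{Proof of Lemma~\ref{lem:lanczos}.} The inclusion in (a) is due to Paige~\cite{Paige80}, and we follow the idea of~\cite{Paige10}. Dropping the index $j$, write $V^TV=I+R+R^T$ with $R$ strictly upper triangular, and put $\vw=\beta_jV^T\vv_{j+1}$. By \eqref{eq:lanczos},
\[
V^TAV=(I+R+R^T)T+\vw\ve_j^T+V^TF .
\]
Define $E$ by
\begin{equation}\label{eq:paige}
TR-RT=E+\vw\ve_j^T .
\end{equation}
Then $E$ is upper triangular, and symmetry of $V^TAV$ gives $E-E^T=V^TF-F^TV$. Its diagonal entries are $\beta_{i-1}\vv_{i-1}^T\vv_i-\beta_i\vv_i^T\vv_{i+1}$. So all entries of $E$ have modulus at most $2\kappa u$. The two displayed identities imply
\[
(I+R)^TT(I+R)=R^TTR+V^TAV+E-V^TF .
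\]
Write a unit vector as $\vx=(I+R)\vy$. Then $\|R\vy\|^2+\|V\vy\|^2=1$ and $\|\vy\|\le2$, and the last entry of $R\vy$ is zero. Hence $\vx^TT_j\vx$ is within $Cj\kappa u$ of a convex combination of Rayleigh quotients of $T_{j-1}$ and $A$. By induction, $\spec(T_j)\subseteq\I$ for $j\le2/\eps$.

If $\beta_j>0$, then $\rho_j(t)$ is the residual norm after $j$ exact CG steps for $(T_{j+1}+tI)\vx=\ve_1$. For $t\ge-\frac14$ this matrix has condition number at most $5\kappa$. The optimality of CG gives
\begin{equation}\label{eq:cg}
\rho_j(t)\le\sqrt{5\kappa}\,\|p(T_{j+1})\ve_1\|\qquad\text{if }\deg p\le j\text{ and }p(-t)=1 .
\end{equation}
If $\beta_j=0$, then $\rho_j=0$. The choice $p=1$ completes (a), and a scaled Chebyshev polynomial gives (c).

By \eqref{eq:lanczos}, the vector $V_j(T_j+tI)^{-1}\ve_1$ has residual norm at most $\rho_j(0)+2\|F_j\|$ in the system $(A+tI)\vx=\vb$, for $t\ge0$. Dividing by $1+t$ and integrating proves (b).

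Part (d) is a form of Knizhnerman's moment estimate~\cite{Knizhnerman}. We may assume $\beta_1,\dots,\beta_j>0$. Take $V,T,R$ at step $j+1$ and put $\vy=p(T)\ve_1$. Apply Lemma~\ref{lem:cheb} to \eqref{eq:lanczos} and to \eqref{eq:paige}, noting that $R\ve_1=0$. This gives $\|V\vy\|\le2\eps^3$ and $\|R\vy\|\le\eps^3$. From $\|\vy\|^2=\|V\vy\|^2-2\vy^TR\vy$ we get $\|\vy\|\le\|V\vy\|+2\|R\vy\|\le4\eps^3$. Now \eqref{eq:cg} shows that $\rho_j(0)\le\eps/4$.\qquad$\square$

\end{document}
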